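# A Growing CNN-based End-to-End Adaptive Controller with a Sharp Sliding-Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how much sliding-mode action a convolutional neural network (CNN)-based adaptive controller needs. The plant is $\dot x=f(x)+d(t)+u$, with exactly measured state, unknown locally Lipschitz $f$, and unknown bounded, uniformly continuous $d$. The reference and its derivative are bounded and available. The controller is built from CNNs that read stacked sensor history, adapt every layer by gradient descent, and add randomly initialized branches online. Three results are proven. 1) With probability one, the tracking error tends to zero from every initial state if the sliding gain is at least $\kappa_T(d)$, the uncertainty left in $d$ when its past up to $T$ seconds ago is known. 2) This threshold is zero if $d$ is absent, almost periodic, or generated by a bounded trajectory of an analytic system. The sliding term can then be deleted, and the input converges to the desired control policy. 3) On a minimal (recurrent) family of disturbances, no smaller gain suffices for any well-posed controller whose other terms do not amplify small recent errors. Above the threshold, a network that stops growing is enough. At the threshold, the controller grows without bound. No convergence rate is claimed.

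## I. Introduction

Lyapunov-based laws can adapt all layers of a deep network during operation [2], [3]. Ryu and Choi [1] carried this approach over to a CNN driven by historical sensor data. For $\dot x=f(x)+u$, their main theorem gives asymptotic tracking when the gain of a sliding term $-k_s\operatorname{sgn}(e)$ satisfies
$$
k_s\ge\beta_1\beta_2^2+\bar\Delta. \tag{1}
$$
Here $\bar\Delta$ bounds the approximation error plus a Taylor remainder. Their definitions also imply $\beta_1\beta_2^2\ge\Phi'_M\bar\theta$ for every tuning, where $\Phi'_M$ and $\bar\theta$ bound the network Jacobian and the weights. Thus the sliding term must be on the scale of the network output itself.

Other designs avoid this term at a cost. Continuous deep-network controllers guarantee convergence to a neighborhood of zero [4]. Exact tracking is possible by integrating a signum function [5] or shrinking a funnel to zero [6], but both react to small errors with unbounded gain. The closest result without such a mechanism is due to Boffi, Tu and Slotine [7, Thms. 4.5 and 4.7]. Their kernel controller, whose complexity grows with time, tracks exactly if the uncertainty lies in a known reproducing kernel Hilbert space. Their finite approximations leave a residual error, and their deep-network extension is empirical.

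Internal models reject structured disturbances such as trigonometric polynomials [8], and identification-based versions give approximate regulation more generally [9]. For some plants, no smooth finite-dimensional regulator is both exact and robust to unstructured perturbations [10].

This letter redesigns the controller of [1] so that (1) is replaced by
$$
k_s\ge\kappa_T(d),
$$
and shows in what sense this condition is optimal. The threshold involves neither $f$ nor any network constant, and **it is zero in the setting of [1]**. It never exceeds the disturbance amplitude and can vanish for arbitrarily large disturbances. The result is global and needs no weight projection, Taylor expansion, excitation, or kernel-space assumption.

Several ingredients are known: dead-zone adaptation [11], growing approximators [12], recovery of the uncertainty from delayed data [13], and funnel feedback [14]. The networks are combined by a variant of Lepski's principle [15]. One step of the analysis uses the idea that some hidden weights barely move in training [16]. The condition $\kappa_T=0$ is a form of topological predictability [17], and comparing two indistinguishable disturbances is a standard route to lower bounds (see, e.g., [18]). The contributions are the exact threshold and a CNN controller, adapted in all layers, that attains it.

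## II. Problem Formulation

The notation is as follows.

- $z_{(i)}$ is the $i$th entry of $z$. The maximum norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_2$ have their usual meanings.
- $\operatorname{clip}(z;p,c)$ projects each $z_{(i)}$ onto $[p_{(i)}-c,\,p_{(i)}+c]$.
- $[a]_0^1\triangleq\min\{1,\max\{0,a\}\}$.
- $o(1)$ is a quantity that tends to zero as $t\to\infty$.

The plant and tracking error are
$$
\dot x=f(x)+d(t)+u,\qquad e\triangleq x-x_d, \tag{2}
$$
with $x,u\in\mathbb R^n$. The plant of [1] is the case $d=0$.

**Assumption 1.** The unknown function $f$ is locally Lipschitz. The unknown signal $d$ is bounded and uniformly continuous. The reference $x_d$ is continuously differentiable, and $x_d,\dot x_d$ are bounded. The signals $x,x_d,\dot x_d$ are available up to the current time.

The lumped uncertainty and the desired control policy are
$$
\Lambda\triangleq f(x)+d,\qquad u^*\triangleq\dot x_d-f(x_d)-d .
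$$

Let $\mathcal H$ be the set of functions $w:\mathbb R\to\mathbb R^n$ that are locally uniform limits of $d(t_m+\cdot)$ for some $t_m\to\infty$. By the Arzelà–Ascoli theorem, every such sequence of shifts has a convergent subsequence. The set $\mathcal H$ is nonempty, compact, metrizable and shift invariant. It is *minimal* if the shifts of each member are dense in it.

Fix any latency $T>0$. The *unpredictability* of $d$ is
$$
\kappa_T(d)\triangleq\tfrac12\sup\big\{\|w(0)-w'(0)\|:\ w,w'\in\mathcal H,\ w=w'\text{ on }(-\infty,-T]\big\}. \tag{3}
$$
It is abbreviated to $\kappa$ in proofs. The objective is to obtain $e\to0$ with the smallest possible sliding gain.

## III. Controller Design

### A. Convolutional and Fully-Connected Layers

The building block is a *branch* $\psi(X,\vartheta)\in(-1,1)$, a CNN with input matrix $X$ and weights $\vartheta$. It applies $\tanh$ to $X$ entrywise, then one or more convolutional layers (CVLs), a flattening, and one or more fully-connected layers (FCLs).

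A CVL with filter height $p$ uses the convolution of [1]. It maps $Z$ to the matrix with entries
$$
\tanh\big(\langle W^{(b)},\ \text{rows }a,\dots,a+p-1\text{ of }Z\rangle+B_{(b)}\big).
$$
An FCL maps $z$ to $\tanh(Az+b)$. Each CVL has at least $3n$ filters, and the last FCL has one node. The depths, filter heights and widths are otherwise arbitrary and fixed.

Let $P$ be the sum of $p-1$ over the CVLs. A branch of *resolution* $N$ has an input with $N^2+P+1$ rows and $3n$ columns. The following facts are proven in Appendix A.

**Lemma 1.** *Fix $N$.*

*(a) On a compact box of inputs, every continuous $\mathbb R^n$-valued function of the first $N^2+1$ rows is a uniform limit of finite sums $\sum_q a_q\psi(\cdot,\vartheta_q)$ with $a_q\in\mathbb R^n$.*

*(b) The gradient of $\psi$ with respect to the weights of one layer is bounded by a continuous function of the weights of the later layers alone.*

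### B. Network Input Matrix Design

Let $h(t)=1/(1+t)$ and $t_-=\max\{0,t-h(t)\}$. The training signal is
$$
y(t)\triangleq\frac{x(t)-x(t_-)-\int_{t_-}^tu\,d\tau}{h(t)}=\frac1{h(t)}\int_{t_-}^t\Lambda\,d\tau. \tag{4}
$$
Signals are extended to negative times by their initial values. The input matrix of resolution $N$ is
$$
\begin{aligned}
X_N(t)&\triangleq\big[\xi(t),\ \xi(t-\tfrac1N),\ \dots,\ \xi(t-\tfrac{N^2+P}{N})\big]^\top,\\
\xi(t)&\triangleq[\chi(t)^\top,\ x(t-T)^\top,\ y(t-T)^\top]^\top .
\end{aligned}
$$
Choose $R_\infty>0$ and one of two options for the signal $\chi$, a constant $\mu\ge0$ and a feedback gain $k_e$.

- **Option A:** $\chi=x$, $\mu=0$, and any $k_e>0$.
- **Option B:** $\chi=x_d$ and $k_e>\mu$, where $\|f(x_d(t)+z)-f(x_d(t))\|\le\mu\|z\|$ for all $t$ and all $\|z\|\le R_\infty$.

Option A needs no information about $f$. Option B needs a local slope bound, but its network output will use no measurement more recent than $t-T$. In that option, the network cannot act as a hidden sliding term.

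### C. Control Law Development

Draw independent, identically distributed pairs $(N_j,\vartheta_j^0)$, $j\ge1$. Every resolution has positive probability, and $\vartheta_j^0$ is standard Gaussian given $N_j$. Apply the strong law of large numbers to the countably many balls with rational center and radius. It follows that, with probability one, for every $N$ and every open ball $U$ there is $\pi_0>0$ such that
$$
\#\{j\in(m,2m]:\ N_j=N,\ \vartheta_j^0\in U\}\ge\pi_0m\quad\text{for all large }m. \tag{5}
$$
Fix a draw satisfying (5). The rest of the analysis is deterministic, so this one draw serves all plants.

A *network* has state $\Theta=(s,(V_j,\vartheta_j)_{j\ge1})$, with $s\ge0$ and $V_j\in\mathbb R^n$. Its output is
$$
\Phi(t,\Theta)\triangleq\sum_{j\ge1}g_j(s)\,V_j\,\psi(X_{N_j}(t),\vartheta_j),\qquad g_j(s)\triangleq[s-j+2]_0^1 .
$$
Only the branches with $j<s+2$ are active.

The controller runs networks $\Theta_1,\Theta_2,\dots$ with tolerances $\delta_l=2^{-l}$. Network $l$ starts at time $l-1$. For $l\ge1$, put
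$$
p_l(t)\triangleq\Phi(t,\Theta_l(t-T)),\qquad c_l(t)\triangleq\delta_l\,[t-l]_0^1 ,
$$
and let $p_0\triangleq0$ and $c_0(t)\triangleq\max_{\tau\le t-T}\|y(\tau)\|$. The outputs are combined by
$$
v_l\triangleq\operatorname{clip}(v_{l+1};p_l,c_l)\quad(l\ge0),\qquad\hat\Phi\triangleq v_0. \tag{6}
$$
This recursion is finite, because $c_l=0$ and hence $v_l=p_l$ for $l\ge\max\{1,t\}$. Finer networks can correct network $l$ by at most $\delta_l$, so their learning transients cannot destroy the accuracy already reached.

The control law is
$$
u=\dot x_d-\hat\Phi-u_b-k_s\operatorname{sgn}(e),\qquad u_{b(i)}\triangleq\frac{k_e\,e_{(i)}}{1-e_{(i)}^2/R(t)^2}, \tag{7}
$$
where $k_s\ge0$ and $R(t)\triangleq R_\infty+\|e(0)\|\exp(-t)$. The radius $R$ does not shrink to zero, and the slope of $u_b$ at $e=0$ is always $k_e$. Solutions are understood in the sense of Filippov [19].

## IV. Weight Adaptation Law

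Consider network $l$ and suppress its index, except on $\delta_l$. Its residual, dead-zone width and dead-zone error are
$$
r\triangleq y-\Phi(t,\Theta),\qquad b\triangleq k_s+\mu\|e\|+\delta_l,\qquad\eta\triangleq r-\operatorname{clip}(r;0,b).
$$
Apart from $\delta_l$, the dead zone is the amount of error that the feedback terms can absorb.

Let $\gamma>0$, $\gamma_j=\gamma/j^2$, and $\psi_j=\psi(X_{N_j}(t),\vartheta_j)$. The weights follow gradient descent on $J=\frac12\|\eta\|_2^2$, and the accumulated error drives the growth:
$$
\dot V_j=\gamma_jg_j\psi_j\,\eta,\qquad
\dot\vartheta_j=\gamma_jg_j\,(V_j^\top\eta)\,\nabla_\vartheta\psi_j,\qquad
\dot s=\|\eta\|_1. \tag{8}
$$
Until its starting time, the network is held at $s=0$, $V_j=0$, $\vartheta_j=\vartheta_j^0$.

Two consequences will be used repeatedly:
$$
\|V_j\|\le\gamma_js,\qquad \eta^\top(\Phi-y)\le-b\,\dot s. \tag{9}
$$
The first holds because $|g_j\psi_j|\le1$. The second holds because a nonzero $\eta_{(i)}$ has the sign of $r_{(i)}$ and requires $|r_{(i)}|>b$.

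## V. Stability Analysis

### A. Asymptotic Tracking

Substituting (7) into (2) gives
$$
\dot e=-u_b-k_s\operatorname{sgn}(e)+\Lambda-\hat\Phi. \tag{10}
$$

**Theorem 1.** *Let Assumption 1 and (5) hold, and apply (7) and (8) with Option A or B. For every $x(0)$ and every $k_s\ge0$, the closed loop has a unique solution on $[0,\infty)$, and $x$ and $u$ are bounded. Moreover:*

1. *If $k_s\ge\kappa_T(d)$, then $e\to0$. Each network activates finitely many branches, and its weights converge.*
2. *If $k_s=\kappa_T(d)=0$, then in addition $u$ is continuous, $\hat\Phi-\Lambda\to0$, and $u-u^*\to0$.*
3. *For every $l\ge1$ with $k_s+\delta_l>\kappa_T(d)$, one has $\limsup_{t\to\infty}\|e\|\le2\delta_l/(k_e-\mu)$.*
4. *If $k_s>\kappa_T(d)$, then $e\to0$ also holds when $\delta_1$ is set to zero. The controller then uses only network 1, which stops growing and whose weights converge.*

The proof rests on three lemmas. The first is proven in Appendix B.

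**Lemma 2.** *The solution exists for all time and is unique. There are constants $B$ and $\bar\zeta<1$ such that $\|e\|\le\bar\zeta R$ and $\|\Lambda\|,\|y\|,\|\hat\Phi\|\le B$. The signals $x$ and $y$ are uniformly continuous, and $y-\Lambda\to0$. Under Option B, $x$ depends continuously on $d$, in the uniform norm on each bounded interval.*

In particular, $x$ and $u$ are bounded, and $\|e\|\le R_\infty$ eventually. Under either option, therefore,
$$
\|f(x)-f(\chi)\|\le\mu\|e\|\quad\text{for all large }t. \tag{11}
$$

The next lemma shows that a finite CNN can predict $y$ up to the unpredictability of $d$.

**Lemma 3.** *For every $\epsilon>0$ there are a resolution $N$ and a finite sum $\Psi=\sum_qa_q\psi(\cdot,\vartheta_q^*)$ such that*
$$
\|y(t)-\Psi(X_N(t))\|\le\kappa+\mu\|e(t)\|+\epsilon\quad\text{for all large }t. \tag{12}
$$

*Proof.* For $t\ge T+2N$, let $D_N(t)\triangleq(d(t-T-a/N))_{a=0}^{N^2}$. There is an $N$ such that, for all $t,t'\ge T+2N$,
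$$
\|D_N(t)-D_N(t')\|\le1/N\ \Longrightarrow\ \|d(t)-d(t')\|\le2\kappa+\epsilon .
$$
Otherwise, choose a violating pair $t_N,t_N'$ for every $N$. Along a subsequence, $d(t_N+\cdot)\to w$ and $d(t'_N+\cdot)\to w'$ with $w,w'\in\mathcal H$. The grids become dense in $(-\infty,-T]$, so $w=w'$ there. But $\|w(0)-w'(0)\|\ge2\kappa+\epsilon$, contradicting (3).

Fix this $N$ and let $M=2N\sup\|d\|$. For all $t,t'\ge T+2N$,
$$
\|d(t)-d(t')\|\le2\kappa+\epsilon+M\|D_N(t)-D_N(t')\|.
$$
Following McShane's extension formula, define a Lipschitz function $G$ by
$$
G_{(i)}(z)\triangleq\sup_{t'\ge T+2N}\big[d_{(i)}(t')-M\|z-D_N(t')\|\big]-\kappa-\tfrac\epsilon2 .
$$
At $z=D_N(t)$, the supremum lies between $d_{(i)}(t)$ and $d_{(i)}(t)+2\kappa+\epsilon$. Hence $\|G(D_N(t))-d(t)\|\le\kappa+\epsilon/2$.

For a matrix $X$ with rows $(\chi_a,x_a,y_a)$, $a=0,1,\dots$, put
$$
F(X)\triangleq f(\chi_0)+G\big((y_a-f(x_a))_{a=0}^{N^2}\big).
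$$
Since $y=f(x)+d+o(1)$, the argument of $G$ at $X_N(t)$ is $D_N(t)+o(1)$. With (11), this gives
$$
\|y-F(X_N)\|\le\kappa+\mu\|e\|+\epsilon/2+o(1).
$$
The matrices $X_N(t)$ stay in a compact box. Approximating $F$ on that box within $\epsilon/4$ by Lemma 1(a) proves (12). ∎

The third lemma replaces the Taylor expansion of [1]. Only one block of late branches is compared with ideal weights. The hidden weights of the other branches may move by any amount.

**Lemma 4.** *If $k_s+\delta_l>\kappa$, then network $l$ has bounded $s$, its state converges, and $\eta\to0$.*

*Proof.* Let $3\epsilon=k_s+\delta_l-\kappa$, so that $b=\kappa+\mu\|e\|+3\epsilon$. Take $N$ and $\Psi$ from Lemma 3, with the $\vartheta_q^*$ distinct. Suppose that $s\to\infty$.

*Step 1: ideal output weights.* Let $\mathcal X$ be a compact box containing all $X_N(t)$. Choose $\rho>0$ so that the closed balls $U_q$ of radius $2\rho$ about the $\vartheta_q^*$ are disjoint and
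$$
\sum_q\|a_q\|\sup_{X\in\mathcal X,\ \vartheta\in U_q}|\psi(X,\vartheta)-\psi(X,\vartheta_q^*)|\le\epsilon. \tag{13}
$$
For an integer $m$, let $I_q$ be the set of $j\in(m,2m]$ with $N_j=N$ and $\|\vartheta_j^0-\vartheta_q^*\|<\rho$. By (5), there is $\pi_0>0$ such that $|I_q|\ge\pi_0m$ for every $q$ and all large $m$.

Set $V_j^*=a_q/|I_q|$ for $j\in I_q$, and $V_j^*=0$ for all other $j$. Then
$$
\sum_j\frac{\|V_j^*\|_2^2}{\gamma_j}\le C_1m,\qquad C_1\triangleq\frac4{\gamma\pi_0}\sum_q\|a_q\|_2^2 .
$$
Put $C_2\triangleq3+(4B+C_1)/\epsilon$. Neither constant depends on $m$.

*Step 2: the Lyapunov function at $s=2m$.* Define
$$
\mathcal V_0\triangleq\sum_j\frac{\|V_j\|_2^2}{2\gamma_j},\qquad
\mathcal V\triangleq\sum_j\frac{\|V_j-V_j^*\|_2^2}{2\gamma_j}.
$$
By (8) and (9), $\dot{\mathcal V}_0=\eta^\top\Phi\le\eta^\top y\le B\dot s$. Thus $\mathcal V_0\le Bs$. When $s=2m$,
$$
\mathcal V\le2\mathcal V_0+C_1m\le(4B+C_1)m. \tag{14}
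$$

*Step 3: the selected hidden weights stay in their balls.* Let $L$ bound $\|\nabla_\vartheta\psi\|$ on $\mathcal X\times\bigcup_qU_q$. For $j\in I_q$, (8) and (9) give $\|\dot\vartheta_j\|\le L\gamma_j^2s\dot s$ as long as $\vartheta_j\in U_q$. While also $s\le C_2m$, the displacement is at most
$$
L(\gamma_js)^2\le L(\gamma C_2/m)^2 .
$$
For large $m$, this is less than $\rho$. Hence $\vartheta_j$ cannot reach the boundary of $U_q$ while $s\le C_2m$.

*Step 4: contradiction.* Take $m$ so large that (12) also holds from the first time at which $s=2m$. While $2m\le s\le C_2m$, all selected branches have $g_j=1$. Step 3, (12) and (13) give
$$
\Big\|y-\sum_jV_j^*\psi_j\Big\|\le\kappa+\mu\|e\|+2\epsilon=b-\epsilon .
$$
Therefore, by (8) and (9),
$$
\dot{\mathcal V}=\eta^\top(\Phi-y)+\eta^\top\Big(y-\sum_jV_j^*\psi_j\Big)\le-\epsilon\dot s .
$$
At $s=C_2m$, this and (14) yield $\mathcal V\le(4B+C_1)m-\epsilon(C_2-2)m=-\epsilon m$, which is impossible. Thus $s$ is bounded.

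*Step 5: convergence.* Only finitely many branches are ever active. By (18) in Appendix B, their weights have finite total variation and so converge. Together with Lemma 2, this makes $\eta$ uniformly continuous. Since $\int\|\eta\|_1\,dt<\infty$, Barbalat's lemma gives $\eta\to0$. ∎

*Proof of Theorem 1.* Lemma 2 gives existence, uniqueness and boundedness.

Let $\Pi_I$ be the projection onto a closed interval $I$. For real $z$ and $a$, the point $\Pi_I(z)$ lies between $z$ and $\Pi_I(a)$. Hence
$$
|\Pi_I(z)-a|\le\max\{|z-a|,\ \operatorname{dist}(a,I)\}. \tag{15}
$$

Fix $l$ with $k_s+\delta_l>\kappa$. Lemma 4 applies to every network $l'\le l$. Its state converges, so $p_{l'}(t)-\Phi(t,\Theta_{l'}(t))\to0$. Its dead-zone error tends to zero, so
$$
\|y-p_{l'}\|\le k_s+\mu\|e\|+\delta_{l'}+o(1).
$$
Since $c_{l'}=\delta_{l'}$ eventually, each entry of $y$ is within $k_s+\mu\|e\|+o(1)$ of the corresponding interval at level $l'$ of (6). The same holds at level $0$, because $c_0(t)$ increases to $\sup\|y\|$.

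Whatever the finer networks do, $\|v_l-p_l\|\le\delta_l$. Thus $\|v_l-y\|\le k_s+\mu\|e\|+2\delta_l+o(1)$. Applying (15) at levels $l-1,\dots,0$, and using $y-\Lambda\to0$, gives
$$
\|\hat\Phi-\Lambda\|\le k_s+\mu\|e\|+2\delta_l+o(1). \tag{16}
$$
By (10) and (16), at almost every time with $e_{(i)}\ne0$,
$$
\frac{d}{dt}|e_{(i)}|\le-k_e|e_{(i)}|+\mu\|e\|+2\delta_l+o(1).
$$
Let $E=\limsup\|e\|$, which is finite. Scalar comparison for each $i$ gives $k_eE\le\mu E+2\delta_l$. This proves statement 3.

If $k_s\ge\kappa$, every $l$ qualifies. Letting $l\to\infty$ gives $E=0$, and Lemma 4 completes statement 1.

If $k_s=\kappa=0$, all terms of (7) are continuous. Since (16) holds for every $l$ and $e\to0$, one has $\hat\Phi-\Lambda\to0$. Also $u_b\to0$ and $f(x)-f(x_d)\to0$, so $u-u^*\to0$. This proves statement 2.

If $k_s>\kappa$ and $\delta_1=0$, then $v_1=p_1$, and the other networks are unused. Lemma 4 and the argument above apply with $l=1$ and give $E=0$. This proves statement 4. ∎

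**Remark 1.** For $d=0$, (3) gives $\kappa_T=0$. With Option A and $k_s=0$, the plant of [1] is then tracked asymptotically from every initial state, for any positive $k_e,\gamma,T,R_\infty$ and without knowledge of $f$. The input also converges to the desired policy, which the theorem of [1] does not assert.

### B. Necessity of the Gain Condition

A lower bound on $k_s$ is meaningful only if a second sliding term cannot be hidden elsewhere in the controller. The following definition excludes this.

Fix $f$, $x_d$ and $x(0)$, and let the disturbance range over $w\in\mathcal H$. Suppose a controller produces, for each $w$, a solution of (2) with error $e^w$ and input
$$
u^w=u_c^w+u_s^w,\qquad\|u_s^w\|\le k_s .
$$
The controller is *$T$-regular* if for every $\epsilon>0$ there are $\delta>0$ and $t_0\ge T$ such that $\|u_c^w(t)-u_c^{w'}(t)\|\le\epsilon$ whenever

- $t\ge t_0$ and $w=w'$ on $[0,t-T]$, and
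- $\|e^w\|,\|e^{w'}\|\le\delta$ on $[t-T,t]$.

It is *well posed* if $w\mapsto e^w(t)$ is continuous on $\mathcal H$ for every $t$. Such a controller may know $f$ and $\mathcal H$ and have unlimited memory.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal H$ be minimal. A well-posed $T$-regular controller with $e^w\to0$ for every $w\in\mathcal H$ exists if and only if $k_s\ge\kappa_T(d)$. In that case, (7) and (8) with Option B form such a controller.*

*Without minimality or well-posedness, $k_s\ge\kappa_T(d)$ is still necessary for a $T$-regular controller to achieve $e^w\to0$ uniformly on $\mathcal H$.*

*Proof. Sufficiency.* Each $w\in\mathcal H$ is bounded and uniformly continuous, and its own limit set lies in $\mathcal H$. Thus $\kappa_T(w)\le\kappa_T(d)$, and Theorem 1 gives $e^w\to0$. Lemma 2 gives well-posedness.

Take $u_c=\dot x_d-\hat\Phi-u_b$. Under Option B, $\hat\Phi(t)$ depends on $w$ only through its restriction to $[0,t-T]$. Also $\|u_b\|\le2k_e\|e\|$ when $\|e\|\le R_\infty/2$. Hence the controller is $T$-regular.

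*Necessity.* Let $w,w'\in\mathcal H$ agree on $(-\infty,-T]$, and write $w_t=w(\cdot-t)$ and $w_t'=w'(\cdot-t)$. The first step is to show that, for every $\delta>0$, there are arbitrarily large $t$ such that
$$
\|e^{w_t}\|\le\delta\ \text{ and }\ \|e^{w_t'}\|\le\delta\quad\text{on }[t-2T,t]. \tag{17}
$$
This is immediate under uniform convergence.

In the minimal, well-posed case, the sets
$$
\mathcal F_m\triangleq\{z\in\mathcal H:\ \|e^z(\tau)\|\le\delta\text{ for all }\tau\ge m\}
$$
are closed and cover $\mathcal H$. By Baire's theorem, some $\mathcal F_m$ contains a nonempty relatively open set $\mathcal U$. After shrinking $\mathcal U$, membership in it depends only on the restriction of $z$ to some interval $[-A,A]$.

The limit points of $w_t$ as $t\to\infty$ form a nonempty, closed, shift-invariant set, which equals $\mathcal H$ by minimality. Hence $w_t\in\mathcal U$ for arbitrarily large $t$. If $t\ge A+T$, then $w_t'=w_t$ on $[-A,A]$, so $w_t'\in\mathcal U$ too. Taking also $t\ge m+2T$ proves (17).

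Now fix $\epsilon\in(0,1)$, and take $\delta\le\epsilon$ and $t_0$ from $T$-regularity. Choose $t\ge t_0+T$ satisfying (17). The disturbances $w_t$ and $w'_t$ agree on $[0,t-T]$, so their signals $u_c$ differ by at most $\epsilon$ throughout $[t-T,t]$.

Let $L_f$ be a Lipschitz constant of $f$ on the unit neighborhood of the range of $x_d$. Subtract the two plant equations and integrate over $[t-\sigma,t]$, where $0<\sigma\le T$. This gives
$$
\Big\|\int_{-\sigma}^0(w-w')\,d\tau\Big\|\le4\delta+\sigma\,(2L_f\delta+\epsilon+2k_s).
$$
Let $\epsilon\to0$, divide by $\sigma$, and let $\sigma\to0$. The result is $\|w(0)-w'(0)\|\le2k_s$, so $\kappa\le k_s$. ∎

### C. Role of Network Growth

Statement 2 of Theorem 1 fails for fixed networks whose weights are bounded and whose adaptation dies out. The law of [1] has these two properties whenever $e\to0$.

**Proposition 1.** *Let $d=0$ and let $x_d$ be periodic, with the points $x_d(iT_s)$, $i\ge0$, distinct for some $T_s>0$. Consider*
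$$
u(t)=K\big(t,\ x(t),\dots,x(t-n_0T_s),\ u(t-T_s),\dots,u(t-n_0T_s),\ \hat\theta(t)\big),
$$
*where $\hat\theta\in\mathbb R^\Xi$, and $K$ is locally Lipschitz and has the period of $x_d$ in $t$. Fix $M$ with $nM>\Xi+nn_0$. There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{nM}$, independent of $f$, with the following property. If $\hat\theta$ is bounded, $\dot{\hat\theta}\to0$, $e\to0$ and $u-u^*\to0$, then $(f(x_d(iT_s)))_{i=0}^{M-1}\in\mathcal Z$.*

*Proof.* Choose multiples $t_m\to\infty$ of the period such that $\hat\theta(t_m)\to\theta$. Since $\dot{\hat\theta}\to0$, also $\hat\theta(t_m+iT_s)\to\theta$ for every $i$. Pass to the limit in the control law at the times $t_m+iT_s$. This expresses $u^*(iT_s)$ as a locally Lipschitz function of $\theta$ and the preceding $n_0$ values.

Thus $(u^*(iT_s))_{i=0}^{M-1}$ lies in the image of a fixed locally Lipschitz map from $\mathbb R^{\Xi+nn_0}$ to $\mathbb R^{nM}$. This image is null, and $f(x_d)=\dot x_d-u^*$. ∎

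## VI. Examples

The threshold can be evaluated or bounded for common classes of disturbances.

**Proposition 2.** *Let $d$ satisfy Assumption 1, and let $T>0$.*

*(a) $\kappa_T(d)\le\limsup\|d\|$. If $d$ is $L_d$-Lipschitz, then $\kappa_T(d)\le L_dT$.*

*(b) If $d=d_0+d_1$ with $d_0$ almost periodic in Bohr's sense, then $\kappa_T(d)\le2\limsup\|d_1\|$.*

*(c) If $d=H(\omega)$, where $\omega$ is a bounded solution of $\dot\omega=S(\omega)$ and $S,H$ are real analytic on a Euclidean space, then $\kappa_T(d)=0$.*

*Proof.* Let $w,w'$ be as in (3).

(a) Both functions are bounded by $\limsup\|d\|$. In the Lipschitz case, both are $L_d$-Lipschitz and agree at $-T$.

(b) Let $\nu=\limsup\|d_1\|$. By Bochner's criterion, any sequence of shifts of $d_0$ has a uniformly convergent subsequence. Hence $w$ and $w'$ are within $\nu$ of almost periodic functions $w_0$ and $w_0'$. On a half-line, $\|w_0-w_0'\|\le2\nu$, and almost periodicity extends this bound to $\mathbb R$. So $\|w(0)-w'(0)\|\le4\nu$.

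(c) The maps $S,H$ have bounded holomorphic extensions to a complex neighborhood of the closure of the trajectory. Cauchy's existence theorem then extends $d$ to a bounded holomorphic function on a half-strip about the positive real axis. By Montel's theorem, $w$ and $w'$ are holomorphic on a strip. They agree on a half-line and hence everywhere. ∎

**Case study of [1].** After the sudden change considered there, the plant has the form (2) with $d=[2\sin t+20,\ 2\cos(t/2)+20]^\top$. Dominating this disturbance would take a sliding gain of $22$. By (b), Theorem 1 applies to this plant with $k_s=0$.

**Chaotic disturbance.** By (c), $k_s=0$ also suffices for any polynomial output of the Lorenz system. The controller needs neither the equations nor the dimension of the generator.

**Positive threshold.** Let $n=1$, let $d_0$ be continuous and $T$-periodic, and set
$$
d(t)=d_0(t)+\nu\,\sigma_i\sin^2(\pi t/T)\quad\text{on }[iT,(i+1)T),
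$$
where $\nu>0$ and the signs $\sigma_i=\pm1$ are not eventually periodic. For every length, some block of signs is followed infinitely often by each sign. Otherwise each sign would eventually be determined by the preceding block, forcing eventual periodicity.

Shifting to the midpoints of the pulses that follow such blocks gives $w,w'\in\mathcal H$ that agree on $(-\infty,-T/2]$ and differ by $2\nu$ at $0$. With (b), $\nu\le\kappa_T(d)\le2\nu$, however large $d_0$ is. If $d_0=0$, then $\kappa_T(d)=\nu$ by (a).

## VII. Conclusion and Future Work

A growing CNN controller, adapted in all layers, achieves global asymptotic tracking of (2) whenever its sliding gain is at least the unpredictability of the disturbance. On minimal disturbance families, no well-posed $T$-regular controller can use a smaller gain. In the setting of [1], the sliding term is unnecessary and the desired policy is learned along the trajectory.

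The guarantees are asymptotic and assume exact state measurements. At the threshold, the total network size is unbounded, and the weights are not shown to be bounded uniformly across networks. The shrinking step in (4) would also amplify sensor noise. Convergence rates, a noise analysis and numerical evaluation remain to be developed.

## Appendix

### A. Proof of Lemma 1

(a) In every CVL, let the first $3n$ filters copy the first $3n$ entries of the top row of their patch. Set the other filters and all CVL biases to zero. The flattened output $z$ then consists of zeros and an iterated $\tanh$ of each entry in the first $N^2+1$ input rows. This map of those rows is continuous and injective on a compact set. The target function is therefore a continuous function of $z$.

Passing a single node through the FCLs realizes $\varsigma(a^\top z+b)$ for arbitrary $a,b$, where $\varsigma$ is an iterate of $\tanh$. Hornik's theorem [20, Thm. 2] states that, for any continuous, bounded, nonconstant $\varsigma$, such functions span a dense subspace of the continuous functions on any compact set. Apply it to each output coordinate.

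(b) The entries of every layer input, and the derivative of $\tanh$, are bounded by one. By the chain rule, the only other factors in the gradient are weights of later layers. ∎

### B. Proof of Lemma 2

*Plant bounds.* While $\|e\|<R$, the state lies in a fixed compact set, so $\|\Lambda\|\le B$ for some $B$. Equations (4) and (6) give $\|y\|\le B$ and $\|\hat\Phi\|\le c_0\le B$.

Let $\zeta=|e_{(i)}|/R$. Since $|\dot R|\le\|e(0)\|$, (10) gives, at almost every time with $\zeta>0$,
$$
R\dot\zeta\le2B+\|e(0)\|-\frac{k_eR_\infty\zeta}{1-\zeta^2}.
$$
Choose $\bar\zeta\in(\|e(0)\|/R(0),1)$ so that the right side is negative for $\zeta\ge\bar\zeta$. Then $\|e\|\le\bar\zeta R$ on the whole interval of existence.

*Weight bounds.* By (9), $\|\Phi\|\le s\sum_j\gamma_j\le2\gamma s$. Hence $\dot s\le n(B+2\gamma s)$, and $s$ cannot escape in finite time.

Suppose $s\le\bar s$ on a possibly infinite interval that begins at the network's starting time. Only finitely many branches move, and their $V_j$ are bounded. By (8) and Lemma 1(b), the weights of the last layer of each branch have derivatives bounded by a constant times $\dot s$. These weights are therefore bounded. Repeating this argument backward through the layers gives, for every weight $\theta$ of the network,
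$$
|\dot\theta|\le C(\bar s)\,\dot s\qquad\text{while }s\le\bar s. \tag{18}
$$
In particular, no weight escapes in finite time.

*Existence and uniqueness.* Proceed over successive intervals of length $T$. On each, the delayed weights are already known, and finitely many networks and branches enter (6). Subdivide the interval by the smallest positive delay that occurs. The error equation then has the form $\dot e=Q(t,e)-k_s\operatorname{sgn}(e)$, with $Q$ continuous and locally Lipschitz in $e$ for $\|e\|<R$.

A local Filippov solution exists [19]. It is unique forward in time by monotonicity of the set-valued sign and Gronwall's inequality. The plant bounds extend it across the interval. Given $x$ and $y$, (8) is a locally Lipschitz differential equation, and the weight bounds extend its solution across the interval as well.

Under Option B, $\hat\Phi$ on each interval is a continuous function of the data from earlier intervals. The same Gronwall estimates, applied successively to $e$ and to (8), give continuous dependence on $d$.

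*Regularity.* The bounds above make $u$ and $\dot x$ bounded. Hence $x$ and $\Lambda$ are uniformly continuous. Since $h(t)\to0$, (4) gives $y-\Lambda\to0$. As $y$ is continuous, it is also uniformly continuous. ∎
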